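# Nearly unstable autoregressive processes with a floor: a Liouville equation in the multifractal regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nearly unstable AR($\infty$) processes in the critical regime of Jaisson and Rosenbaum. The coefficients are non-negative and decay like $i^{-3/2}$, with a polynomial error term, and the innovations are iid with all exponential moments. We add a floor, or more generally a monotone 1-Lipschitz threshold correction, at a depth proportional to $\log n-\frac32\log\log n+\beta$. We prove that the cumulated process and the cumulated corrections converge. The limit solves a stochastic Volterra equation with an exponential (Liouville) nonlinearity, defined through a derivative multiplicative chaos. The law of the innovations and the shape of the correction affect only one multiplicative constant. The limiting correction measure has full support and Hausdorff dimension $1/2$.

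## 1 Introduction

An autoregressive process
$$y_k=\varepsilon_k+\sum_{i=1}^k a_n\phi_iy_{k-i},\qquad \phi_i\ge0,\quad \sum_{i\ge1}\phi_i=1,$$
observed up to time $n$, is called nearly unstable when $a_n$ tends to one. In order one, its scaling limit is an Ornstein–Uhlenbeck process [23]. Jaisson and Rosenbaum [21] treated the infinite order case. When $\sum_{i\ge j}\phi_i$ decays like $j^{-\alpha}$, they found a rough limit for $\alpha>1/2$ and a long memory limit for $\alpha<1/2$.

They called the interface $\alpha=1/2$ multifractal, because its kernel resembles that of the log-volatility in [3]. Their limit is nevertheless Gaussian. The usual way to obtain a multiplicative chaos from such a field is to put an exponential in the model, with a free exponent. See [15] for this kernel, and [4, 22] for non-Gaussian fields. We show that at $\alpha=1/2$ an ordinary constraint creates both the exponential and its exponent.

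The constraint is a floor:
$$y_k=\max\Big(-b_n,\ \varepsilon_k+\sum_{i=1}^ka_n\phi_iy_{k-i}\Big).\tag{1}$$
This is Lindley's recursion in queueing theory and the dynamic Tobit model in econometrics. In finite order, its limits are reflected diffusions [9, 19]. Nonlinear Volterra limits have been studied for square integrable kernels [1]. At $\alpha=1/2$ the kernel is not square integrable, and the unconstrained limit has no pointwise values. So it is not clear what reflection should mean.

We prove that for $b_n=\sigma(\log n-\frac32\log\log n+\beta)$, with $\sigma$ explicit, $y/\sigma$ converges after integration in time. Formally, the limit solves
$$Y_t=\int_0^tp(t-s)\big(dW_s+c_*e^{-\beta}:\!e^{-Y_s}\!:ds\big),\tag{2}$$
where $W$ is a Brownian motion and $p$ is the Mittag-Leffler kernel of [21]. The exponential is renormalized as a derivative chaos. The assumptions are those listed in the abstract, and the precise statement is Theorem 4.1.

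To our knowledge, no Liouville equation has previously been derived as the scaling limit of a reflected dynamics. The closest works are the following.

- Stochastic heat equations with an exponential nonlinearity are constructed in [16, 18]. There the exponential belongs to the model and the coupling is subcritical.
- Linear averaging dynamics above a wall are studied in [14], which gives bounds on the height.
- Level sets and maxima of log-correlated Gaussian fields are related to chaos and derivative martingales in [6, 8, 12]. In these works the extreme values do not act back on the field.
- Many small obstacles are known to create a new term in the limit of an obstacle problem. See [10] for fractional operators and stationary perforations.

Our proof uses Bramson's barrier method [7], in a form close to [2, 8], and the truncated derivative martingale of [5, 13]. We take the forecast horizon as the scale parameter. Causality then reduces all second moment bounds to estimates at a single date, including the bounds on the feedback of the floor.

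In Section 2, we describe the moving average kernel. Section 3 sets up the model. Section 4 contains the main theorem and its proof. We discuss multifractal modeling in Section 5. The technical estimates are proved in the appendix.

Throughout, $c$ and $C$ are positive constants independent of $n$, and $n$ is large.

## 2 The moving average kernel

**Assumption 1.** We have $\phi_i\ge0$ and $\sum_{i\ge1}\phi_i=1$. For some $K>0$ and $\theta\in(0,1/2)$,
$$\phi_i=\tfrac K2\,i^{-3/2}+O(i^{-3/2-\theta}).$$

This is a local version of the case $\alpha=1/2$ of [21]. It covers fractional integration of order $1/2$. We set $\sigma=1/(\pi K)$.

**Assumption 2.** We have $0<a_n\le1$ and $\sigma\sqrt n(1-a_n)\to\lambda\in[0,\infty)$.

Let $\psi^n=\sum_{l\ge0}(a_n\phi)^{*l}$, $\psi=\sum_{l\ge0}\phi^{*l}$ and $p_j=\psi^n_j/\sigma$. Define
$$p(t)=\frac1{\sqrt\pi}\int_0^\infty e^{-xt}\frac{\sqrt x}{x+\pi\lambda^2}\,dx.\tag{3}$$
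For $\lambda=0$ this is $t^{-1/2}$. For $\lambda>0$ it is a multiple of a Mittag-Leffler density.

**Proposition 2.1.** *Under Assumptions 1 and 2:*

1. *$\psi_j/\sigma=j^{-1/2}+O(j^{-1/2-\theta})$ and $0\le\psi_j-\psi^n_j\le Cn^{-1/2}$.*
2. *$|p_{j+i}-p_j|\le C\,i^\theta(1+j)^{-1/2-\theta}$ for $i\ge0$ and $0\le j\le2n$.*
3. *$\sqrt n\,p_{\lfloor nt\rfloor}\to p(t)$ locally uniformly on $(0,2]$. For some fixed $j_*$, $p_j\ge cj^{-1/2}$ when $j_*\le j\le2n$.*

The proof is in the appendix. It follows that $\kappa=\lim_j(\sum_{i<j}\psi_i^2/\sigma^2-\log j)$ exists. We measure scales with the clocks
$$u_j=\log n+\kappa-\sum_{i<j}p_i^2,\qquad u(\delta)=\log\frac1\delta+\int_0^\delta\Big(\frac1s-p(s)^2\Big)ds.$$
For $j\le 2n$, we have $u_j>-1$ and $u_j=\log(n/(1+j))+O(1)$. Moreover, $u_{\lceil n\delta\rceil}\to u(\delta)$ locally uniformly.

## 3 The asymptotic setting

For $0\le k\le n$, we consider
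$$v_k=\varepsilon_k+\sum_{i=1}^ka_n\phi_iy_{k-i},\qquad r_k=g(-b_n-v_k),\qquad y_k=v_k+r_k.$$

**Assumption 3.** The $\varepsilon_k$ are iid and centered, with variance one. Their law does not depend on $n$, and $\mathbb E[e^{s\varepsilon_0}]<\infty$ for all real $s$.

**Assumption 4.** The function $g$ is non-decreasing and 1-Lipschitz. It vanishes on $(-\infty,0]$ and is not identically zero. For some $\beta\in\mathbb R$,
$$b_n=\sigma\big(\log n-\tfrac32\log\log n+\beta\big).$$

The choice $g(x)=x^+$ gives (1). Smaller multiples of $x^+$ give threshold autoregressions. We study, for $t\in[0,1]$,
$$W^n_t=\frac1{\sqrt n}\sum_{k\le nt}\varepsilon_k,\qquad M^n=\frac1{\sqrt n}\sum_{k=0}^nr_k\delta_{k/n},\qquad S^n_t=\frac1{\sigma n}\sum_{k\le nt}y_k.$$

The moving average representation is $y_k/\sigma=\sum_{j\le k}p_j(\varepsilon_{k-j}+r_{k-j})$. Introduce the obstacle and the feedback
$$f_k=-\frac{b_n}\sigma-\sum_{j=0}^kp_j\varepsilon_{k-j},\qquad w_k=\sum_{j=0}^kp_jr_{k-j}.$$
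Then
$$w_k^-=\sum_{i=1}^ka_n\phi_iw_{k-i},\qquad r_k=g\big(\sigma(f_k-w_k^-)\big),\qquad w_k=w_k^-+r_k/\sigma.\tag{4}$$
In particular, $r_k\le\sigma f_k^+$, and $r_k>0$ implies $0<w_k\le f_k$. We need two deterministic properties of (4).

**Lemma 3.1.** *Run (4) with two obstacles $f$ and $f'$. Suppose that $|f_k-f'_k|\le e_k$ and $e_k\ge\sum_{i=1}^ka_n\phi_ie_{k-i}$ for all $k$. Then $|r_k-r'_k|\le2\sigma e_k$.*

*Proof.* The map $(x,f)\mapsto x+g(\sigma(f-x))/\sigma$ is non-decreasing in both variables and commutes with adding a constant to both. It is therefore 1-Lipschitz for the sup norm. By induction, the values of $w_k^-$ and of $w_k$ in the two systems differ by at most $e_k$. The result follows from (4). ∎

**Lemma 3.2.** *For every integer interval $I\subset[0,n]$ and $A\ge1$,*
$$\sum_{k\in I}r_k\mathbf 1_{f_k\le A}\le CA|I|^{1/2}.$$

*Proof.* Let $k$ be the last index giving a non-zero term. Then
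$$A\ge w_k\ge c|I|^{-1/2}\sum_{i\in I,\ i\le k-j_*}r_i.$$
At most $j_*$ terms remain, each bounded by $\sigma A$. ∎

## 4 Main results

### 4.1 The limiting equation

Let $W$ be a Brownian motion. For $0<\delta\le t\le1$ and an integer $A\ge1$, set
$$X_\delta(t)=\int_0^{t-\delta}p(t-s)dW_s,\qquad Z_\delta(t)=u(\delta)+X_\delta(t),$$
$$D^A_\delta(t)=\big(A+Z_\delta(t)\big)\,e^{-X_\delta(t)-u(\delta)/2}\,\mathbf 1\{Z_{\delta'}(t)>-A\text{ for all }\delta'\in[\delta,t]\}.$$
For $\delta>t$, put $D^A_\delta(t)=D^A_t(t)$.

**Proposition 4.1.** *As $\delta\to0$, the measure $D^A_\delta(t)dt$ converges weakly, in probability, to a finite measure $D^A$ without atoms. The measures $D^A$ increase with $A$.*

*Proof.* For fixed $t$, the process $s\mapsto D^A_{t-s}(t)$ is a martingale. Its mean is $(A+u(t))e^{-u(t)/2}\le C_A$. Since $xe^{-x}$ is bounded on $\mathbb R_+$, we also have $D^A_\delta(t)\le C_A\delta^{-1/2}$.

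Let $\delta'<\delta$ and $s<t$. Given $W$ up to time $s$, the expectation of $D^A_{\delta'}(t)-D^A_\delta(t)$ is zero if $t-s\ge\delta$. Otherwise, it is bounded by $C_A(t-s)^{-1/2}$. Hence, for $|\chi|\le1$,
$$\mathbb E\Big[\Big(\int_0^1\chi\,(D^A_{\delta'}-D^A_\delta)\,dt\Big)^2\Big]\le C_A\sqrt\delta.$$
This proves convergence. The same conditioning gives $\mathbb E[D^A(I)^2]\le C_A|I|^{3/2}$ for intervals $I$, which excludes atoms. Monotonicity holds for the densities. ∎

We define $D=\sup_AD^A$, a measure which may take infinite values. We say that a finite measure $M$ has finite energy if $\iint p(|t-s|)M(ds)M(dt)<\infty$.

**Theorem 4.1.** *Under Assumptions 1 to 4, there is a constant $c_*\in(0,\infty)$, depending only on $\phi$, $g$ and the law of $\varepsilon_0$, with the following properties.*

*Almost surely, the equation*
$$M(dt)=c_*e^{-\beta}\exp\Big(-\int_{[0,t)}p(t-s)M(ds)\Big)D(dt)\tag{5}$$
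*has exactly one solution among finite measures on $[0,1]$ with finite energy.*

*Moreover, $(W^n,M^n[0,\cdot],S^n)$ converges in law for the Skorohod topology to the continuous process $(W,M[0,\cdot],S)$, where*
$$S_t=\int_0^tF(t-s)\big(dW_s+M(ds)\big),\qquad F(t)=\int_0^tp(s)ds.$$

Equation (5) gives the meaning of (2), with $Y$ the distributional derivative of $S$. Dropping $M$ gives the limit of [21], up to normalization. We show in Section 5 that $M$ is almost surely non-zero.

Here is a heuristic for the form of the result. For a hard floor, (4) is the Bellman equation of an optimal stopping problem for the backward renewal process with step law $\phi$. This process visits a set of dimension $1/2$. On such a set, the critical exponent of multiplicative chaos is $1$, rather than $\sqrt2$. This accounts for the exponent in (2), the derivative normalization and the term $\frac32\log\log n$.

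### 4.2 Three estimates

Let $(\mathcal F_k)$ be the filtration of the innovations, with $\mathcal F_k$ trivial for $k<0$. Set $T=\log n$, and let $N$ be the smallest power of two above $\exp(T^{1/4})$. Define
$$h(j)=(\log(1+j))^{1/10},\qquad \ell_n=\tfrac32\log T+\kappa-\beta,\qquad Z_k(j)=u_j+\sum_{i=j}^kp_i\varepsilon_{k-i}.$$
Thus $Z_k(j)$ is $\mathcal F_{k-j}$-measurable, and $f_k=\ell_n-Z_k(0)$.

Given an integer $A\ge1$, let $\rho_k$ be the indicator that $f_k\ge0$ and that
$$Z_k(j)>-A\qquad\text{for }N\le j\le2n,\tag{6}$$
$$Z_k(j)>\ell_n-A-h(j)\qquad\text{for }0\le j\le N.\tag{7}$$
Condition (7) implies $f_k<A$. We write $M^{n,A}=n^{-1/2}\sum_k\rho_kr_k\delta_{k/n}$.

The next three propositions are proved in the appendix. The first says that the barriers remove little mass.

**Proposition 4.2.** *With $C$ independent of $A$,*
$$\limsup_n\mathbb E\big[(M^n-M^{n,A})[0,1]\big]\le Ce^{-A/4}.$$
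*Furthermore, $\mathbb E\sum_kr_k(1+f_k)\le C\sqrt n$.*

The second controls the feedback from intermediate lags. In the next two statements, $A$ and $t_0\in(0,1)$ are fixed, and $k$ ranges over $[t_0n,n]$.

**Proposition 4.3.** *For $n^{1/3}\le j\le k+1$,*
$$\mathbb E[\rho_k\mid\mathcal F_{k-j}]\le Cj^{-1/2}.\tag{8}$$
*For $L\ge1$ and small $\eta>0$, there are indicators $\rho'_k\le\rho_k$ with the following properties. If $s_j=\max_k\|\mathbb E[\rho'_k\mid\mathcal F_{k-j}]\|_\infty$, then $\sum_{j\le n}p_js_j$ is bounded in $n$. Also,*
$$\limsup_n\Big(\sqrt n\max_k\mathbb E[\rho_k-\rho'_k]+\sum_{L<j<\eta n}p_js_j\Big)$$
*tends to zero as $L\to\infty$ and $\eta\to0$.*

The third produces the exponential. Let $H_L(x_0,\dots,x_L)$ be the last value of $r$ when (4) is run with the successive obstacles $x_L,\dots,x_0$. It is $2\sigma$-Lipschitz for the sup norm by Lemma 3.1, and $0\le H_L\le\sigma x_0^+$.

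For $0<\delta<t_0$, put $J=\lceil\delta n\rceil$ and
$$D_k=\big(A+Z_k(J)\big)\,e^{-Z_k(J)+u_J/2}\,\mathbf 1\{Z_k(j)>-A\text{ for }J\le j\le2n\}.$$

**Proposition 4.4.** *There are non-decreasing functions $c_L$, $L\ge0$, depending only on $\phi$, $g$ and the law of $\varepsilon_0$, with the following properties. They vanish on $(-\infty,0]$, they are locally Lipschitz uniformly in $L$, and $c_0(y)>0$ for large $y$. For any $\mathcal F_{k-J}$-measurable variables $x_k\ge0$,*
$$\max_k\mathbb E\Big|\sqrt n\,\mathbb E\big[\rho_kH_L\big((f_{k-i}-x_k)_{0\le i\le L}\big)\mid\mathcal F_{k-J}\big]-e^{-\beta}c_L(A-x_k)e^{-x_k}D_k\Big|\to0.$$

### 4.3 Proof of Theorem 4.1

Fix once and for all a sequence of values of $L$ along which $c_L$ converges locally uniformly to a function $c_\infty$. Set $c_*=\sup c_\infty\in[0,\infty]$.

By Donsker's theorem and Proposition 4.2, the sequence $(W^n,M^n,(M^{n,A})_{A\ge1})$ is tight, with the weak topology for measures. Let $(W,M,(M^A)_{A\ge1})$ be a subsequential limit. Put
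$$w(t)=\int_{[0,t)}p(t-s)M(ds),\qquad w_\eta(t)=\int_{[0,t-\eta]}p(t-s)M(ds).$$
Fix $A$, a continuous function $\chi$ supported in $[t_0,1]$, and $\delta<\eta<t_0$. In Steps 1 to 3, $k$ ranges over $[t_0n,n]$.

**Step 1: localization.** Let
$$x_k=\sum_{\eta n\le j\le k}p_jr_{k-j},\qquad \tilde r_k=\rho_kH_L\big((f_{k-i}-x_k)_{0\le i\le L}\big).$$
On the window $[k-L,k]$, the sequence $r$ solves (4) started at $k-L$, with obstacle $f-e'-e''$, where
$$e'_m=\sum_{k-\eta n<s<k-L}p_{m-s}r_s,\qquad e''_m=\sum_{0\le s\le k-\eta n}p_{m-s}r_s.$$
By Proposition 2.1, $|e''_m-x_k|\le C_{L,\eta}n^{-\theta}M^n[0,1]$ on this window.

By the renewal equation for $\psi^n$, the sequence $e'$ satisfies the condition on $e$ in Lemma 3.1. So does any non-negative constant. Therefore
$$|\rho_kr_k-\tilde r_k|\le\sigma A(\rho_k-\rho'_k)+2\sigma\rho'_k\Big(\sum_{L<j<\eta n}p_jr_{k-j}+C_{L,\eta}n^{-\theta}M^n[0,1]\Big).$$
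Since $r_{k-j}$ is $\mathcal F_{k-j}$-measurable,
$$\mathbb E[\rho'_kr_{k-j}]\le s_j\,\mathbb E[r_{k-j}].\tag{9}$$
Propositions 4.2 and 4.3 now show that $n^{-1/2}\sum_k|\rho_kr_k-\tilde r_k|$ tends to zero in probability when $n\to\infty$, followed by $L\to\infty$ and $\eta\to0$.

**Step 2: averaging.** Let $\zeta_k=\tilde r_k-\mathbb E[\tilde r_k\mid\mathcal F_{k-J}]$. If $j\ge J$, then $\zeta_k$ and $\zeta_{k-j}$ are orthogonal.

By (8), $\mathbb E|\zeta_k|\le Cn^{-1/2}$. For $j<J$, the variable $|\mathbb E[\zeta_k\mid\mathcal F_{k-j}]|$ is bounded by $C$, and by $Cj^{-1/2}$ when $j\ge n^{1/3}$. Hence
$$\mathbb E\Big[\Big(n^{-1/2}\sum_k\chi(k/n)\zeta_k\Big)^2\Big]\le C\big(n^{-1/6}+\sqrt\delta\big).$$

**Step 3: passage to the limit.** Use a representation in which the subsequence converges almost surely. Then $x_{\lfloor nt\rfloor}\to w_\eta(t)$ for almost every $t$.

For fixed $t$, replace $p_i$ by $n^{-1/2}p(i/n)$ in the random part of $Z_{\lfloor nt\rfloor}(j)$. By Doob's inequality, the error tends to zero in probability, uniformly in $j\ge J$. Summation by parts then shows that this path converges uniformly, in probability, to $(Z_{\delta'}(t))_{\delta'\in[\delta,t]}$. The minimum of the limiting path has no atom at $-A$. Thus the bounded variables $D_{\lfloor nt\rfloor}$ converge in probability to $D^A_\delta(t)$.

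By Steps 1 and 2 and Proposition 4.4, the difference
$$\int\chi\,dM^A-e^{-\beta}\int\chi\,c_L(A-w_\eta)e^{-w_\eta}D^A_\delta\,dt$$
tends to zero in probability when $\delta\to0$, followed by $\eta\to0$ and $L\to\infty$.

The function $w_\eta$ has at most countably many discontinuities, and $D^A$ has no atoms. So the limit $\delta\to0$ replaces $D^A_\delta\,dt$ by $D^A$. Next, $w_\eta\uparrow w$ everywhere as $\eta\downarrow0$. Bounded convergence gives
$$M^A=e^{-\beta}c_\infty(A-w)\,e^{-w}D^A\tag{10}$$
on $(0,1]$. By Lemma 3.2, $M^A$ has no mass at zero, so (10) holds on $[0,1]$. By Proposition 4.2, $M^A\uparrow M$.

**Step 4: the constant is positive and finite.** Take $t_0=1/2$ and $A$ such that $c_0(A)>0$. Proposition 4.4, with $L=0$ and $x_k=0$, gives
$$\sum_{k\ge n/2}\mathbb E[\rho_kg(\sigma f_k)]\ge c\sqrt n.$$
By Proposition 4.3, this remains true with $\rho'_k$ in place of $\rho_k$, for suitable $L$ and $\eta$ and a smaller $c$.

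By (4), $g(\sigma f_k)\le\sigma w_k$. Using (9), we get
$$c\sqrt n\le\sigma\Big(\sum_{j\le n}p_js_j\Big)\mathbb E\sum_kr_k.$$
The masses $M^n[0,1]$ are uniformly integrable by Lemma 3.2 and Proposition 4.2. Thus $\mathbb E[M[0,1]]>0$, and (10) implies $c_*>0$.

Suppose that $c_*=\infty$. Since $M$ is finite, (10) would force $e^{-w}D^A=0$ for every $A$, and hence $M=0$. So $c_*<\infty$. Letting $A\to\infty$ in (10) yields (5).

**Step 5: uniqueness.** We have $\sum_kr_kw_k\le\sum_kr_kf_k$. Proposition 4.2 and Fatou's lemma give $\mathbb E\int w\,dM<\infty$. Since $M$ has no atoms, its energy is finite.

Let $M'$ be another solution with finite energy, with potential $w'$, and let $\nu=M-M'$. By (3), $p(|\cdot|)$ is a mixture of the kernels $e^{-x|\cdot|}$, whose Fourier transforms are strictly positive. So the mutual energy of $M$ and $M'$ is finite, and the energy of $\nu$ is positive unless $\nu=0$.

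By (5), $\nu\le0$ on $\{w\ge w'\}$ and $\nu\ge0$ on $\{w\le w'\}$. Hence
$$\frac12\iint p(|t-s|)\nu(ds)\nu(dt)=\int(w-w')\,d\nu\le0,$$
and $M=M'$.

Any two subsequential limits can be coupled with the same $W$, and they then coincide. So $(W^n,M^n)$ converges in law. The distribution functions converge uniformly because $M$ has no atoms. Finally,
$$S^n_t=\sum_{j\le nt}\frac{p_j}{\sqrt n}\big(W^n_{t-j/n}+M^n[0,t-j/n]\big),$$
and Proposition 2.1 gives the joint convergence of $S^n$. ∎

## 5 Application to multifractal modeling

For a reflected diffusion, the regulator is a local time, which is constant on a dense family of intervals. The regulator obtained here behaves differently.

**Proposition 5.1.** *Almost surely, the measure $M$ of Theorem 4.1 charges every non-empty open subinterval of $[0,1]$. It is carried by a set of Hausdorff dimension $1/2$, and gives no mass to Borel sets of smaller dimension.*

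*Proof.* The last assertion follows from the finite energy of $M$ and Frostman's criterion.

Let $I=[t',t'+\delta]$ with $t'\ge\delta$, and put $\delta_t=t-t'+\delta$ for $t\in I$. Given $W$ up to time $t'-\delta$, the mean of $D^A(I)$ is $\int_ID^A_{\delta_t}(t)dt$. The Gaussian process $X_{\delta_t}(t)$ has variance at most $\log(1/\delta)$. Its oscillation on $I$ has uniformly Gaussian tails, since $|p'(s)|\le s^{-3/2}$. By Jensen's and Hölder's inequalities, for $0<q<1$,
$$\mathbb E[D^A(I)^q]\le\delta^{(3q-q^2)/2-o(1)}.$$

The dyadic intervals of length $\delta$ and mass at most $\delta^s$ therefore carry an expected $D^A$-mass of at most
$$C\delta+\delta^{(1-q)(s-1+q/2)-o(1)}.$$
For $s>1/2$ and $q$ close to one, this is summable over dyadic $\delta$. At each scale, there are at most $\delta^{-s}D^A[0,1]$ other intervals. So $D^A$ is carried by a set of dimension at most $s$, for every $s>1/2$. The same then holds for $M$.

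If $M$ vanishes on an open interval, then $w$ is finite there, and (5) shows that $D$ vanishes there too. It thus suffices to show that $D$ has full support.

On $I$, repeat the construction of Section 4.1 with $A=1$, subtracting from $X$, $u$ and $Z$ their values at scale $\delta_t$. The proof of Proposition 4.1 gives a total mass with mean $\delta$ and second moment at most $C\delta^2$. This mass is positive with probability at least $c$. It depends only on the increments of $W$ on $[t'-\delta,t'+\delta]$.

When this mass is positive, so is $D^A(I)$ for large $A$, because $Z$ is bounded at scales above $\delta$. Every open interval contains arbitrarily many disjoint windows of this kind. Independence concludes the proof. ∎

Consider now returns $\sqrt{r_k}\,\xi_k$, where the $\xi_k$ are iid standard Gaussian and independent of $\varepsilon$. Their variance is the correction applied to a persistent factor at its threshold. By Theorem 4.1,
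$$n^{-1/4}\sum_{k\le nt}\sqrt{r_k}\,\xi_k$$
converges in law to $B_{M[0,t]}$, where $B$ is an independent Brownian motion. As in [3], the price is a Brownian motion run on a singular clock built from a multiplicative chaos. Here the clock comes from a recursion that can be piecewise linear, and its exponent is fixed. This exhibits a mechanism; we do not claim that the exponent fits market data.

## A Appendix

### A.1 Proof of Proposition 2.1

Let $\omega_j=(\pi j)^{-1/2}(1+O(1/j))$ be the coefficients of $(1-z)^{-1/2}$. If $b_j=O((1+j)^{-s})$ with $1<s<2$, and $\sum_jb_j=0$, then
$$(\omega*b)_j=\sum_{i\le j/2}b_i(\omega_{j-i}-\omega_j)-\omega_j\sum_{i>j/2}b_i+\sum_{j/2<i\le j}b_i\omega_{j-i}=O(j^{1/2-s}).\tag{11}$$

Apply this to the coefficients of $1-\sum_i\phi_iz^i-K\sqrt\pi(1-z)^{1/2}$, a function which is $O(|1-z|^{1/2+\theta})$. We obtain
$$1-\sum_i\phi_iz^i=K\sqrt\pi\,(1-z)^{1/2}Q(z),\qquad Q_j=O(j^{-1-\theta}),\quad Q(1)=1.$$
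Since $\phi_i>0$ for all large $i$, the function $Q$ has no zero in the closed unit disc.

We use Jaffard's theorem [20]: if a matrix with entries $O((1+|i-j|)^{-s})$, $s>1$, is invertible on $\ell^2(\mathbb Z)$, then its inverse has the same decay. So the coefficients of $1/Q-1$ are $O(j^{-1-\theta})$, and their sum is zero. A second use of (11) gives the expansion of $\psi$.

Next, $0\le\psi^n\le\psi$ and
$$a_n\psi^n=\psi-(1-a_n)\,\psi*\psi^n.\tag{12}$$
As $\psi*\psi$ is bounded, this completes part 1.

The bound in part 2 is trivial for $i>j$, and it holds for $\psi$ by part 1. For $1\le i\le j$, convolving that bound gives
$$|(\psi*\psi^n)_{j+i}-(\psi*\psi^n)_j|\le C(i/j)^\theta.$$
Part 2 then follows from (12).

By parts 1 and 2, the functions $\sqrt n\,p_{\lfloor nt\rfloor}$ are asymptotically equicontinuous on $(0,2]$ and bounded by $Ct^{-1/2}$. By (12), every limit solves
$$x(t)=t^{-1/2}-\lambda\int_0^t(t-s)^{-1/2}x(s)ds.$$
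This equation has a unique locally integrable solution. It is (3), whose Laplace transform is $\sqrt\pi/(\sqrt z+\lambda\sqrt\pi)$. The lower bound follows from part 1 when $j/n$ is small, and from $p>0$ otherwise. ∎

### A.2 Change of measure and random walk estimates

Fix $k$ and let $\Lambda(s)=\log\mathbb E[e^{-s\varepsilon_0}]$. Tilting the lag $i$ means multiplying the law of $\varepsilon_{k-i}$ by $e^{-p_ix-\Lambda(p_i)}$. We write $\hat{\mathbb P}$ for a law under which a specified set of lags is tilted.

Put $R_j=Z_k(j)-Z_k(0)$. Its increments $-p_i^2-p_i\varepsilon_{k-i}$ are independent. At a tilted lag, the increment has mean $O(p_i^3)$, variance $p_i^2+O(p_i^3)$ and fourth moment $O(p_i^4)$.

The numbers $\gamma_j=\sum_{i<j}(\Lambda(p_i)-p_i^2/2)$ are bounded. As $j,n\to\infty$, they converge to a limit $\gamma$ depending only on $\phi$ and the law of $\varepsilon_0$.

For $j\le k+1$ and $\Phi\ge0$, tilting the lags below $j$ gives
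$$\mathbb E[\Phi\mid\mathcal F_{k-j}]=e^{\gamma_j-(u_0-u_j)/2+\ell_n-Z_k(j)}\,\hat{\mathbb E}[e^{-f_k}\Phi\mid\mathcal F_{k-j}].\tag{13}$$
The prefactor is of order $(1+j)^{-1/2}T^{3/2}e^{-Z_k(j)}$. For $j=k+1$, it is at most $Cn^{-1/2}T^{3/2}$.

Tilting instead the lags from $d$ to $k$, and writing $u^*=\min(u_d,u_{k+1})$, we get for any event $E$
$$\mathbb P(E)\le C\sqrt{d/n}\;e^{-u^*/2}\,\hat{\mathbb E}[e^{Z_k(d)};E].\tag{14}$$

In the next two lemmas, all the lags involved are tilted. For $k\ge N$ and $j\le j'\le N$, let
$$\mathcal R_{j,j'}(x)=\{R_i-R_j>-x-h(i)\text{ for }j\le i\le j'\}.$$

**Lemma A.1.** *For $x\ge0$ and $v=\log((1+j')/(1+j))$,*
$$\hat{\mathbb P}(\mathcal R_{j,j'}(x))\le C\,\frac{1+x+h(j')}{\sqrt{1+v}},\tag{15}$$
$$\hat{\mathbb E}\big[\log T+(R_N-R_j)^+;\mathcal R_{j,N}(x)\big]\le C(1+x+h(j)).\tag{16}$$

*Proof.* We combine optional stopping with Harris' inequality, as in [11]. Let $\tau$ be the first index at which the barrier fails. The total drift of $R$ is bounded. Its largest increment in absolute value has bounded mean, because $\sum_ip_i^4\le C$. Optional stopping therefore gives
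$$\hat{\mathbb E}[(R_{j'}-R_j)^+;\tau>j']\le C(1+x)+\hat{\mathbb E}[h(\tau\wedge j')].$$
Both factors on the left are non-decreasing functions of the increments. So for $v\ge C$, the left side is at least $c\sqrt v\,\hat{\mathbb P}(\tau>j')$. This proves (15).

Since $h(j')\le h(j)+v^{1/10}$, integrating (15) gives $\hat{\mathbb E}[h(\tau\wedge N)]\le C(1+x+h(j))$. It remains to treat the term $\log T$. For $j\le\sqrt N$, use (15). For $j>\sqrt N$, use $\log T\le Ch(j)$. ∎

In particular, for fixed $x$,
$$\hat{\mathbb P}(\mathcal R_{0,j}(x))\le C(\log(2+j))^{-2/5},\qquad \log T\cdot\hat{\mathbb P}(\mathcal R_{0,N}(x))\to0.\tag{17}$$

Let $q_t(x,y)$ be the transition density of Brownian motion killed at zero. The reflection principle gives, for $x,y>0$,
$$e^{-(x^2+y^2)/2t}\le\frac{q_t(x,y)}{\sqrt{2/\pi}\;xy\,t^{-3/2}}\le1.\tag{18}$$
Put $\epsilon_n=N^{-1/12}$. This is negligible compared with every negative power of $T$.

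**Lemma A.2.** *Let $N\le j\le j'\le k+1$. Given $\mathcal F_{k-j'}$, consider the path $(Z_k(i))_{j\le i\le j'}$, indexed by $u_i-u_{j'}$ and linearly interpolated. It can be coupled with a Brownian motion started at $Z_k(j')$ so that they stay within $\epsilon_n$, except with probability $\epsilon_n$.*

*Consequently, if $B+Z_k(j')=x>0$, $y\ge0$ and $l\ge1$, then*
$$\hat{\mathbb P}\Big(\min_{j\le i\le j'}Z_k(i)>-B,\ B+Z_k(j)\in[y-l,y]\ \Big|\ \mathcal F_{k-j'}\Big)\le\frac{C(1+x)(1+y)\,l}{(1+u_j-u_{j'})^{3/2}}.\tag{19}$$

*Proof.* The total drift is $O(N^{-1/2})$. Skorohod's embedding [17, Appendix I] represents the centered increments by stopping times with means $p_i^2+O(p_i^3)$ and second moments $O(p_i^4)$.

By Kolmogorov's inequality, the error on the clock is at most $N^{-1/4}$, except with probability $CN^{-1/2}$. The Brownian modulus of continuity on an interval of length $O(T)$ gives the coupling. Then (19) follows from (18) and $\epsilon_n\le CT^{-3/2}$. ∎

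### A.3 Proof of Proposition 4.2

For a set $\Gamma$ of integers, let $\|\Gamma\|$ be the minimum of $\sum|I|^{1/2}$ over its covers by integer intervals. Let $\Gamma_A$ be the set of $k\le n$ at which (6) or (7) fails. We will show that
$$\mathbb E\|\Gamma_A\|\le C\sqrt n\,e^{-A/2},\qquad 1\le A\le3\log T.\tag{20}$$

This is enough. Indeed, $\{k:f_k\ge A\}\subset\Gamma_A$. For $A>3\log T$, (13) bounds the expected cardinality of this level set by $C\sqrt n\,T^{3/2}e^{-A}$. So the level sets satisfy the bound (20) for every $A$. By Lemma 3.2,
$$\sum_k(1-\rho_k)r_k(1+f_k)\le CA^2\|\Gamma_A\|+C\sum_{B\ge A}B^2\,\|\{k:f_k\ge B\}\|,$$
and $\sum_k\rho_kr_k(1+f_k)\le CA^2\sqrt n$. The proposition follows.

For each power of two $d\le2n$, cut $[0,n]$ into at most $Cn/d$ cells of length at most $d$. Consider one cell $I$, with right endpoint $k$, and set
$$\Omega=\max_{k'\in I}\ \max_{\lfloor d/2\rfloor\le j\le2n}|Z_{k'}(j)-Z_k(j\vee d)|.$$

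**Lemma A.3.** *We have $\Omega\le\sum_{m\ge0}\Omega_m$, where $\Omega_m$ depends only on the $\varepsilon_{k-i}$ with $\lfloor2^{m-1}d\rfloor\le i<2^md$. For every $s>0$ and any set of tilted lags,*
$$\hat{\mathbb E}\exp(s2^{\theta m/2}\Omega_m)\le C_s.$$

*Proof.* The deterministic part of the difference is bounded, and we include it in $\Omega_0$. With $l=k-k'$, the coefficient of $\varepsilon_{k-i}$ is
$$p_{i-l}\mathbf 1_{i-l\ge j}-p_i\mathbf 1_{i\ge j\vee d}.$$
Restrict this vector to the $m$-th block of lags, and put $b=2^md$. Let $\Omega_m$ be the maximum over $(l,j)$ of the absolute value of the corresponding sum. Only $j\le b$ matters.

By Proposition 2.1, the $\ell^2$ norm of the vector is at most $C2^{-\theta m}$. The distance between the vectors indexed by $(l,j)$ and $(l',j')$ is at most $Cz^\theta$, where $z=(|l-l'|+|j-j'|)/b$. Hence it is also at most $C2^{-\theta m/2}z^{\theta/2}$.

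The sum of the $p_i^2$ over a block is bounded. So a linear form of unit norm on the block has bounded mean under $\hat{\mathbb P}$, and uniformly bounded exponential moments of each order. Dyadic chaining in the two parameters $(l/b,j/b)$ gives the result. ∎

We now prove (20). We tilt the lags from $d$ to $k$.

**Failure of (6).** Suppose that, for some $k'\in I$, the largest lag violating (6) lies in $[d/2,d)$. Then $d\ge2N$, $Z_k(d)\le-A+\Omega$, and $Z_k(j)>-A-\Omega$ for $j\ge d$.

Take $s=(A+\log(2+u_d))/10$. Lemma A.3 gives $\hat{\mathbb E}[e^\Omega;\Omega>s]\le Ce^{-20s}$. By (14) and (19), the probability of the event is at most
$$C\sqrt{\frac dn}\,e^{-A-u^*/2}\Big(e^{-20s}+e^s\,\frac{(2+A+s+u^*)(1+s)^2}{(1+u_d-u^*)^{3/2}}\Big)\le C\sqrt{\frac dn}\,\frac{e^{-A/2}}{(2+u_d)^{5/4}}.$$
Multiply by $\sqrt d$, and sum over cells and over $d$. The total is at most $C\sqrt n\,e^{-A/2}$.

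**Failure of (7) only.** The indices below $n^{1/3}$ are covered by a single interval, at a cost compatible with (20). So assume that $k\ge n^{1/3}$.

Suppose that some $k'\in I$ satisfies (6), and that its largest lag violating (7) lies in $[\lfloor d/2\rfloor,d)$. Since $h(N)>\ell_n$, this lag is smaller than $N$, and so $d\le N$. Then $E(\Omega)$ occurs, where $E(s)$ is the event that
$$Z_k(d)\le\ell_n-A-h(d)+1+s,$$
and that $Z_k$ satisfies (6) and (7) at all lags $j\ge d$, with $A+s$ in place of $A$. By (14),
$$\mathbb P(E(\Omega))\le C\sqrt{d/n}\;e^{-A-h(d)-u^*/2}\,T^{3/2}\,\hat{\mathbb E}[e^\Omega;E(\Omega)].\tag{21}$$

We claim that this is at most $C\sqrt{d/n}\,e^{-A/2-h(d)/2}$. For $d>\sqrt N$, it follows from $T^{3/2}\le Ce^{h(d)/2}$ and $\hat{\mathbb E}[e^\Omega]\le C$.

Let $d\le\sqrt N$ and $C_0=\sum_m2^{-\theta m/4}$. If $\Omega>C_0l$ for an integer $l\ge1$, then one of the events
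$$G_{l,m}=\{\Omega_m>l\,2^{-\theta m/4}\}$$
occurs. For every $\mu>0$, Lemma A.3 gives $\hat{\mathbb P}(G_{l,m})\le C_\mu\exp(-\mu l2^{\theta m/4})$.

Let $G$ be either the sure event, with $m=0$, or $G_{l,m}$ with $2^md\le N$. The event $E(s)$ implies $\mathcal R_{d,N}(2s+1)$. Given the lags below $N$, it confines $A+s+Z_k(N)$ to an interval of length $2s+1$ lying below $\ell_n+2s+1+R_N-R_d$.

Apply (19) to the lags from $N$ to $k$, noting that $u_N-u_{k+1}\ge T/4$. Then apply (16) from the lag $2^md$, followed by the Cauchy–Schwarz inequality. We obtain
$$\begin{aligned}T^{3/2}\,\hat{\mathbb P}(E(s)\cap G)&\le C(2+A+u^*)(1+s)^3\,\hat{\mathbb E}\big[\log T+(R_N-R_d)^+;\mathcal R_{d,N}(2s+1)\cap G\big]\\&\le C(2+A+u^*)(1+s)^4(1+m+h(d))\,\hat{\mathbb P}(G)^{1/2}.\end{aligned}$$
If $2^md>N$, then $2^m>\sqrt N$, and $T^{3/2}\hat{\mathbb P}(G_{l,m})\le C\hat{\mathbb P}(G_{l,m})^{1/2}$ holds directly.

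Split the expectation in (21) according to the events $\{\Omega\le C_0\}$ and $\{C_0l<\Omega\le C_0(l+1)\}$. Taking $\mu$ large and summing over $l$ and $m$, we get
$$T^{3/2}\,\hat{\mathbb E}[e^\Omega;E(\Omega)]\le C(2+A+u^*)(1+h(d)).$$
This proves the claim. Since $e^{-h(d)/2}$ is summable over powers of two, (20) follows. ∎

### A.4 Proof of Proposition 4.3

Constants may now depend on $A$ and $t_0$. We have
$$Z_k(N)=\ell_n+R_N-f_k.\tag{22}$$
If $\rho_k=1$, then $f_k\in[0,A)$ and $\mathcal R_{0,N}(A)$ holds. Condition on the lags below $N$, and use (13), (19) and (16). For $n^{1/3}\le j\le k+1$, this gives
$$\mathbb E[\rho_k\mid\mathcal F_{k-j}]\le Cj^{-1/2}\big(1+A+Z_k(j)\big)e^{-Z_k(j)}\mathbf 1_{Z_k(j)>-A}.\tag{23}$$
This implies (8).

Let $\rho'_k$ be the indicator that $\rho_k=1$ and that
$$Z_k(j)\ge\ell_n+h(j)\ \text{ for }L<j\le N,\qquad Z_k(j)\ge3\log u_j\ \text{ for }N<j<\eta n.\tag{24}$$
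By (13) and (23),
$$s_j\le Cj^{-1/2}\times\begin{cases}e^{-h(j)}&L<j\le N,\\ T^{-3/2}&N<j<n^{1/3},\\ u_j^{-2}&n^{1/3}\le j<\eta n,\\ 1&\eta n\le j\le n.\end{cases}$$
Together with $s_j\le1$, this proves both statements on $\sum p_js_j$. It remains to bound the probability that $\rho_k=1$ and (24) fails. We use (13) with $j=k+1$.

**First condition of (24).** If it fails, there is a first index $\tau'\in(L,N]$ with $R_{\tau'}<A+h(\tau')$. Let $\tau$ be the first failure of the barrier in $\mathcal R_{0,N}(A)$. By (19), the probability multiplied by $\sqrt n$ is at most
$$C\,\hat{\mathbb E}[\log T+R_N^+;\ \tau>N,\ \tau'\le N].$$
Apply (16) at the time $\tau'$, and then (17). The last quantity is bounded by
$$C\,\hat{\mathbb E}[1+h(\tau\wedge N);\ \tau>L]\le C(\log L)^{-3/10}.$$

**Second condition of (24).** By Lemma A.2, up to a negligible error, we may consider a Brownian motion started at $A+u_{k+1}+\epsilon_n\le C$. It is killed at its hitting time $\tau_0$ of zero, and runs for a time $t\sim T$. It must be below $A+1+3\log(C+s)$ at some time $s\ge u(\eta)-C$.

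Suppose that this happens before $t/2$. By the strong Markov property and (18), the density of the endpoint at $y$ is at most
$$CyT^{-3/2}\,\mathbb E\big[A+1+3\log(C+\tau_0);\ \tau_0>u(\eta)-C\big].$$
The expectation tends to zero with $\eta$, since $\mathbb P(\tau_0>s)\le Cs^{-1/2}$.

If it happens after $t/2$, time reversal and (18) bound the density by $CT^{-3/2}\log T$.

By (22), $y$ ranges over an interval of bounded length lying below $R_N^++C\log T$, and $\mathcal R_{0,N}(A)$ holds. By (16), the first contribution to $\sqrt n\,\mathbb E[\rho_k-\rho'_k]$ tends to zero with $\eta$. By (17), the second tends to zero as $n\to\infty$. ∎

### A.5 Proof of Proposition 4.4

Constants may also depend on $L$ and $\delta$. With $p_j=0$ for $j<0$, put
$$\Delta_i=\sum_{j<N}(p_j-p_{j-i})\varepsilon_{k-j},\qquad 0\le i\le L.$$
When all lags are tilted, Proposition 2.1 shows that $f_{k-i}-f_k-\Delta_i$ has $L^2$ norm $O(N^{-\theta})$. By (13), replacing $f_{k-i}$ with $f_k+\Delta_i$ in the statement costs $O(T^{3/2}N^{-\theta})$, which tends to zero.

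**The conditional expectation.** Apply (13) with $j=J$. We work on the event that $Z_k(j)>-A$ for $j\ge J$, since both terms vanish otherwise. Put $z=A+Z_k(J)$ and $t=u_N-u_J\sim T$.

Given the lags below $N$, the function of $f=f_k$ to be integrated is
$$\Phi(f)=e^{-f}H_L\big((f-x_k+\Delta_i)_i\big)\,\mathbf 1_{\mathcal R_{0,N}(A-f)}.$$
It is supported in $[0,A]$, bounded, and Lipschitz apart from one jump. By Lemma A.2 and (22), the tilted expectation in (13) equals
$$\hat{\mathbb E}\int\Phi(f)\,q_t(z,A+\ell_n+R_N-f)\,df+O(\epsilon_n),$$
with $z$ and $x_k$ held fixed.

Use (18), the bound $\hat{\mathbb E}|R_N|^3\le CT^{3/8}$, and (17). The last expression becomes
$$\sqrt{2/\pi}\;T^{-3/2}\Big(z\,\hat{\mathbb E}\Big[R_N^+\int\Phi(f)df\Big]+o(1)(1+z)^3\Big),$$
where the $o(1)$ is uniform. The prefactor in (13) is
$$n^{-1/2}\,T^{3/2}\,e^{\gamma_J+\kappa/2-\beta}\,e^{-Z_k(J)+u_J/2},$$
and $(1+z)^3e^{-z}$ is bounded.

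Substituting $f=x+x_k$, we obtain the claimed formula with $c_L$ replaced by
$$c_{n,L}(y)=\sqrt{2/\pi}\;e^{\gamma+\kappa/2}\int_0^{y^+}e^{-x}\,\hat{\mathbb E}\big[H_L((x+\Delta_i)_i)\,R_N^+;\ \mathcal R_{0,N}(y-x)\big]dx.$$
This function is non-decreasing. The change of variable $s=y-x$, Lemma 3.1 and (16) show that it is locally Lipschitz, uniformly in $n$ and $L$.

**Convergence of $c_{n,L}$.** Fix $y$. Let $c^{(m)}$ be defined as $c_{n,L}(y)$, with $m$ in place of $N$ everywhere. Take $L<m\le m'\le\min(m^2,N)$.

In $c^{(m')}$, truncating the $\Delta_i$ at $m$ costs $O(m^{-\theta}\sqrt{\log m})$. The factor $H_L$ then depends only on the lags below $m$. Given these lags, optional stopping shows that the mean of $R_{m'}^+\mathbf 1_{\mathcal R_{0,m'}(y-x)}$ differs from $R_m^+\mathbf 1_{\mathcal R_{0,m}(y-x)}$ by at most
$$C(1+h(m'))\,\mathbf 1_{\mathcal R_{0,m}(y)}.$$
By (17), $|c^{(m')}-c^{(m)}|\le C(\log m)^{-3/10}$.

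Summing along $m,m^2,m^4,\dots$ gives the same bound for $|c_{n,L}(y)-c^{(m)}|$, uniformly in $n$. For fixed $m$, $c^{(m)}$ converges as $n\to\infty$ by dominated convergence, because $p_i\to\psi_i/\sigma$ and $a_n\to1$. Hence $c_{n,L}$ converges locally uniformly to a function $c_L$, which depends only on $\phi$, $g$ and the law of $\varepsilon_0$.

Finally, optional stopping and (17) give
$$\liminf_n\hat{\mathbb E}[R_N^+;\mathcal R_{0,N}(x)]\ge x-C,$$
with $C$ independent of $x$. Since $H_0(x)=g(\sigma x)$ is not identically zero, $c_0(y)>0$ for large $y$. ∎
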